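# ClockCD: Safe Update Skipping in Coordinate Descent with Optimal Total Waste

Claude

*Autonomous unpublished manuscript*

## Abstract

On sparse problems, coordinate descent (CD) spends much of its time on updates that turn out to be zero. StingyCD skips some of these without changing the iterates, but its guarantee does not limit how many remain. We propose ClockCD, which also reproduces the iterates of CD and bounds the waste over the whole run. Let $\Delta$ be the initial suboptimality. With random coordinate selection, all updates that are zero with margin at least $\gamma$ cost $O(1+\Delta/\gamma^2)$ expected dot products per column. This holds for all $\gamma$ at once, regardless of dimension, conditioning, and number of iterations. With round-robin selection the bound is $O(1+s\Delta/\gamma^2)$, where $s$ is at most the largest number of nonzero updates in an epoch. Both bounds are optimal up to constants among algorithms that reproduce CD using dot products. On some problems with $m$ features, ClockCD is $\Omega(m)$ times faster than StingyCD under every schedule of reference updates. The guarantees extend to smooth losses with separable convex penalties.

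## 1. Introduction

Coordinate descent is a standard solver for the Lasso and related models. Each iteration takes the dot product of one column with the residual and then adjusts one weight. For a sparse model the adjustment is usually zero, and the dot product is wasted.

Johnson & Guestrin (2017) addressed this with StingyCD. Their main result (Theorems 2.1 and 2.2) is that a constant-time test skips only zero updates, at the price of occasional passes over the data to refresh a reference vector. The result does not promise that the test succeeds. Under the proposed schedule, the number of passes also grows without bound as the run continues. Later skipping rules (§5) offer similar safety guarantees, and we know of none with an a priori bound on waste that is independent of running time and conditioning.

In this work, we determine how much waste is necessary. ClockCD replaces the reference passes by one nondecreasing number, the *clock*. The squared distance between residuals at any two checkpoints is at most the clock's advance between them, which makes skipping safe. The total advance is controlled by the decrease of the objective, which limits how often the test can fail.

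Our main results are the resulting bound on total waste (Theorem 2.3) and matching lower bounds (Theorem 3.1). Because the clock does not need a quadratic loss, ClockCD also applies directly to logistic regression, for which StingyCD uses an outer Newton method.

## 2. ClockCD for nonnegative Lasso

We first consider

$$\underset{x\in\mathbb R^m,\ x\ge 0}{\text{minimize}}\quad f(x):=\tfrac12\|Ax-b\|^2+\lambda\langle \mathbf 1,x\rangle. \tag{P}$$

Here $A$ is $n\times m$ with $m\ge2$ and no zero rows or columns. We write $r(x)=b-Ax$ for the residual, and NNZ counts nonzero entries. For a feasible starting point, let $\Delta=f(x^{(0)})-\inf f$. If $x^{(0)}=0$, then $\Delta\le\frac12\|b\|^2$. Arithmetic is exact throughout.

### 2.1. Coordinate descent

Iteration $t$ selects a coordinate $i=i_t$, computes $p=\langle A_i,r(x)\rangle$, and adds

$$\delta=\max\{-x_i,\ (p-\lambda)/\|A_i\|^2\} \tag{1}$$

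to $x_i$. Let $G_i(x)$ be the resulting decrease in $f$, and let $G(x)=\sum_iG_i(x)$. We treat two selection rules.

- In **random order**, the indices are independent and uniform.
- In **sweep order**, each epoch of $m$ iterations visits every coordinate once. This includes round-robin selection and arbitrary reshuffling.

For sweeps, let $s$ be the largest number of nonzero updates in one epoch whose columns have a nonzero entry in a common row. Thus $s$ is at most the largest number of nonzero updates in an epoch, and at most the largest number of nonzeros in a row of $A$.

### 2.2. The margin of a zero update

Some zero updates are easier to recognize than others. The *margin* of coordinate $j$ at $x$ is

$$\gamma_j(x)=\begin{cases}(\lambda-\langle A_j,r(x)\rangle)_+/\|A_j\| & \text{if } x_j=0,\\ 0&\text{otherwise.}\end{cases}$$

A positive margin means that the update is zero, and that the residual must move this far before the update can become nonzero. The margin refers to the current iterate. We assume nothing about margins at the solution.

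### 2.3. Skipping updates with a clock

ClockCD declares some iterates to be *checkpoints*. It keeps a bound $\rho\ge\|r(x)-r(y)\|$, where $y$ is the latest checkpoint. When $x$ becomes the next checkpoint, the clock $c$ advances by $\mathrm{inc}(y,x)$.

In random order, each iteration begins with a checkpoint independently with probability $1/m$, and

$$\rho=\|r(x)-r(y)\|,\qquad \mathrm{inc}(y,x)=4(f(y)-f(x))+8G(x)+2\sum_j\|A_j\|^2(x_j-y_j)^2. \tag{2}$$

In sweep order, checkpoints occur between epochs, and

$$\rho=\nu(x-y),\qquad \mathrm{inc}(y,x)=4(f(y)-f(x))+4\rho^2. \tag{3}$$

Here $\nu(d)=\big\||A|\,|d|\big\|$, with absolute values taken entrywise.

Whenever the update of coordinate $j$ is computed, ClockCD stores a slack $\sigma_j$ and the current values of $\rho$ and $c$, denoted $\rho_j$ and $c_j$. We will show that the residual is now within

$$B_j:=\rho_j+\sqrt{c-c_j}+\rho$$

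of the residual used in that computation. We call $j$ *certified* if $B_j<\sigma_j$. Certified coordinates have zero updates. In particular, computing $G(x)$ in (2) needs dot products only for uncertified coordinates.

### 2.4. ClockCD definition and guarantees

**Algorithm 1** ClockCD for solving (P)

```
initialize x ← x⁽⁰⁾;  y ← x;  c ← 0;  ρ ← 0
           (σ_j, ρ_j, c_j) ← (0, 0, 0) for all j
for t = 1, 2, …, T do
    if iteration t begins with a checkpoint then
        c ← c + inc(y, x);  y ← x;  ρ ← 0
    i ← i_t
    if ρ_i + sqrt(c − c_i) + ρ < σ_i then continue     # skip

    p ← ⟨A_i, r(x)⟩;  compute δ from (1)               # evaluate
    σ_i ← (λ − p)₊ / ‖A_i‖ if x_i + δ = 0, otherwise 0
    ρ_i ← ρ;  c_i ← c
    x_i ← x_i + δ;  update r(x), f(x) and ρ
return x
```

ClockCD has no tuning parameters. Its first two guarantees parallel those of StingyCD.

**Theorem 2.1** (Safeness of ClockCD). *Every certified coordinate has a zero update. Given the same starting point and indices, ClockCD and CD have identical iterates.*

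The proof is in Appendix A.

**Theorem 2.2** (Cost of an iteration). *ClockCD can be implemented with $O(m+n)$ extra memory so that the following hold.*

- *A skipped update takes $O(1)$ time, and an evaluated update takes $O(\mathrm{NNZ}(A_i))$ time.*
- *In sweep order, a checkpoint takes $O(1)$ time. Every dot product that ClockCD computes is also computed by CD.*
- *In random order, checkpoints add $O(1)$ expected time per iteration, plus dot products. For each column, their expected number is at most twice the expected number of evaluated updates.*

Appendix B gives the proof. Our main theorem bounds the number of dot products.

**Theorem 2.3** (Total waste of ClockCD). *Let $N_j(\gamma)$ count the dot products with $A_j$ that ClockCD computes at iterates with $\gamma_j(x)\ge\gamma$, including those at checkpoints. For all $T$, $j$, and $\gamma>0$,*

$$\mathbb E\,N_j(\gamma)\le 3+3888\,\frac{\Delta}{\gamma^2}\qquad\text{in random order,}$$

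$$N_j(\gamma)\le 1+64(2s+1)\,\frac{\Delta}{\gamma^2}\qquad\text{in sweep order.}$$

We prove this in Appendix C. To state it as a running time, let $W_\gamma$ be the sum of $\mathrm{NNZ}(A_{i_t})$ over iterations with margin below $\gamma$. This is the work CD spends on nonzero updates and near misses. In random order, checkpoint dot products with margin below $\gamma$ have expected cost $O(\mathbb EW_\gamma)$. The expected running time is therefore

$$O\Big(T+\inf_{\gamma>0}\Big\{\mathbb EW_\gamma+\big(1+\Delta/\gamma^2\big)\,\mathrm{NNZ}(A)\Big\}\Big). \tag{4}$$

For sweeps, (4) holds deterministically with $(s+1)\Delta$ in place of $\Delta$.

For example, take unit columns, $x^{(0)}=0$, and random order. All visits to zero weights whose correlation with the residual is at most $\lambda/2$ then cost $O(1+\|b\|^2/\lambda^2)$ passes over the data in expectation, however long CD runs.

For sweeps, one may also replace $\nu$ by $\nu_1(d)=\sum_j\|A_j\||d_j|$. Every iteration then costs at most that of CD plus $O(1)$. The theorems remain valid with $s$ replaced by the largest number of nonzero updates in an epoch.

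## 3. Limits on skipping updates

An algorithm could retain many references, cache Gram matrix entries, or look ahead in the run. We now show that no such device improves Theorem 2.3 by more than a constant factor in the worst case.

### 3.1. A lower bound for exact implementations

An *exact implementation* is a possibly randomized algorithm that outputs the first $T$ iterates of CD on every input and for every outcome of its coins. We charge it only for access to one column, the *probe*. It knows the probe's norm and may request dot products of the probe with arbitrary, adaptively chosen vectors. Reading an entry is one such request. All other data, the entire index sequence, and all computation are free.

**Theorem 3.1** (Optimality of ClockCD). *There is an absolute constant $C>0$ with the following property. Fix $\gamma>0$, integers $Q\ge1$ and $s_0\ge2$, and an exact implementation. In each case below, there are a horizon $T$ and an instance of (P) with $x^{(0)}=0$ and $\Delta\le64Q\gamma^2$ whose probe has margin $\gamma$ at every iterate.*

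- *In random order, the expected number of dot products with the probe is at least $CQ$.*
- *In round-robin order, $s\le s_0$, and this number is at least $Cs_0Q$.*

The proof, in Appendix D, builds runs whose residuals are far from every low-dimensional subspace. Together with Theorem 2.3, it shows that for $\Delta\ge64\gamma^2$ and $s\ge2$, the worst-case waste per column is $\Theta(\Delta/\gamma^2)$ in random order and $\Theta(s\Delta/\gamma^2)$ in round-robin order.

### 3.2. A lower bound for StingyCD

Better scheduling cannot give StingyCD the same guarantee. Columns with small margins need frequent reference updates, and every column pays for each one.

**Theorem 3.2** (Separation from StingyCD). *For arbitrarily large $m$, there are an instance of (P) and a horizon $T$ such that round-robin ClockCD takes $O(\mathrm{NNZ}(A))$ time, while round-robin StingyCD takes $\Omega(m\,\mathrm{NNZ}(A))$ time under every schedule of reference updates.*

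Here a dot product with $A_j$ costs $\mathrm{NNZ}(A_j)$ for both algorithms. The proof is in Appendix E.

## 4. Extending ClockCD to other objectives

Consider an objective that is bounded below and has the form

$$f(x)=\Phi(Ax)+h(x),\qquad \Phi(v)=\sum_l\phi_l(v_l),\qquad h(x)=\sum_jh_j(x_j). \tag{PG}$$

Each $\phi_l$ is convex with a 1-Lipschitz derivative, which for other smoothness constants is arranged by rescaling $f$. Each $h_j$ is closed, proper and convex, with more than one point in its domain. This covers the Lasso, sparse logistic regression, and the box-constrained SVM dual.

Set $r(x)=-\nabla\Phi(Ax)$ and $p=\langle A_i,r(x)\rangle$. The usual proximal coordinate step $\delta$ attains

$$G_i(x):=\max_\delta\ \big\{p\delta-\tfrac12\|A_i\|^2\delta^2+h_i(x_i)-h_i(x_i+\delta)\big\}.$$

The margin and the stored slack become

$$\gamma_i(x)=\frac{\operatorname{dist}(p,\ \mathbb R\setminus\partial h_i(x_i))}{\|A_i\|},\qquad \sigma_i=\frac{\operatorname{dist}(p,\ \mathbb R\setminus\partial h_i(x_i+\delta))}{\|A_i\|}.$$

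For (P), these agree with §2. Theorems 2.1–2.3 hold for (PG) with the same constants, and we prove them in this generality. Running times assume that values, subdifferentials and proximal maps of the scalar functions take constant time.

## 5. Related work

### 5.1. Safe screening

Screening (El Ghaoui et al., 2012) removes coordinates that vanish at the solution. Ndiaye et al. (2020) bound the time that gap-based rules need to identify these coordinates. Their bound depends on the solver's convergence rate and on margins at the optimum. Theorem 2.3 depends on neither, and it also covers coordinates that are only temporarily idle.

### 5.2. Other approaches to avoiding dot products

The idea of safely skipping individual updates by bounding the residual's movement comes from StingyCD. Ida et al. (2019; 2023) use inexpensive bounds to prune block updates for group penalties. Stich et al. (2017) maintain safe gradient bounds in order to select coordinates. Covariance updates (Friedman et al., 2010) avoid repeated dot products, but need a pass over the data for each newly active feature.

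Per-item certificates that decay with distance traveled are familiar from $k$-means (Elkan, 2003). Distance traveled cannot serve as our clock, because it is not bounded in terms of $\Delta$. In Appendix D.2, it exceeds $\sqrt{Q\Delta}$ for arbitrary $Q$.

### 5.3. Displacement inequalities

For quasi-periodic products of linear projections, Sakai (1995) bounds squared displacement by a sum of squared steps, with a constant depending on the period. Kirchheim et al. (2009) study related bounds for arbitrary orders. Comparing iterates with the end of a slow cycle is also central to the convergence proof of Boyle & Dykstra (1986), whose algorithm is dual to cyclic CD (Tibshirani, 2017).

The sweep case of our Lemma A.1 adapts these ideas. For random order, we combine them with the model decrease $G$, a standard tool for randomized CD (Richtárik & Takáč, 2014). This yields a computable bound that holds on every sample path and whose expected total has no dimension factor. Our lower bounds use the classical method of indistinguishable inputs (Nemirovski & Yudin, 1983).

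## 6. Discussion

We showed that safe skipping admits a bound on total waste, and we determined the optimal bound for random and round-robin selection.

These are worst-case results. The constants are large, the hard instances use long runs, and we have not measured practical performance. StingyCD's test may succeed on particular iterations where ours fails, so using both may be worthwhile. We leave open whether the factor $s$ can be removed when every epoch is shuffled uniformly at random.

## A. Proof of Theorem 2.1

In Appendices A–C we work with (PG). Rescaling the variables does not affect residuals, margins or the clock, so we assume $\|A_j\|=1$. By smoothness and the optimality condition for $\delta$, an update of coordinate $j$ satisfies

$$f(x)-f(x+\delta e_j)\ge G_j(x)\ge\tfrac12\delta^2,\qquad \langle A_j,r(x)\rangle-\delta\in\partial h_j(x_j+\delta). \tag{5}$$

The update is zero exactly when $\langle A_j,r(x)\rangle\in\partial h_j(x_j)$, and then $G_j(x)=0$. We also use the standard inequality for convex functions with 1-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5):

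$$\Phi(Az)\ge\Phi(Ay)-\langle r(y),A(z-y)\rangle+\tfrac12\|r(z)-r(y)\|^2. \tag{6}$$

Let $y_0=x^{(0)},y_1,\dots$ be the checkpoints along a run of CD. Write $d_k=y_k-y_{k-1}$ and $\mathrm{inc}_k=\mathrm{inc}(y_{k-1},y_k)$.

**Lemma A.1** (The clock bounds displacement). *In either order, on every run and for all $k_0<k_1$,*

$$\|r(y_{k_1})-r(y_{k_0})\|^2\le\sum_{k_0<k\le k_1}\mathrm{inc}_k.$$

*Proof.* All sums over $k$ range over $k_0<k\le k_1$. We compare both endpoints with a suitable checkpoint $y_*$ from this range. For any such choice, the triangle inequality and monotonicity of $f$ along the run give

$$\tfrac14\|r(y_{k_1})-r(y_{k_0})\|^2\le\tfrac12\|r(y_{k_0})-r(y_*)\|^2+\tfrac12\|r(y_{k_1})-r(y_*)\|^2, \tag{7}$$

$$f(y_{k_0})+f(y_{k_1})-2f(y_*)\le f(y_{k_0})-f(y_{k_1}). \tag{8}$$

*Random order.* By separability,

$$G(y)=\max_w\ \big\{\langle r(y),Aw\rangle-\tfrac12\|w\|^2+h(y)-h(y+w)\big\}.$$

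Take $w=(z-y)/K$ with $K=k_1-k_0\ge1$. Convexity of $h$ and (6) give

$$\tfrac12\|r(z)-r(y)\|^2\le f(z)-f(y)+KG(y)+\tfrac1{2K}\|z-y\|^2. \tag{9}$$

Choose $y_*$ to minimize $G(y_k)$. Then $KG(y_*)\le\sum_kG(y_k)$. By Cauchy–Schwarz,

$$\|y_{k_0}-y_*\|^2+\|y_{k_1}-y_*\|^2\le K\sum_k\|d_k\|^2.$$

Apply (9) with $y=y_*$ and with $z$ equal to each endpoint. Adding, and using (7) and (8), gives

$$\tfrac14\|r(y_{k_1})-r(y_{k_0})\|^2\le f(y_{k_0})-f(y_{k_1})+2\sum_kG(y_k)+\tfrac12\sum_k\|d_k\|^2=\tfrac14\sum_k\mathrm{inc}_k.$$

*Sweep order.* Fix an epoch $k$ and write $d=d_k$, with entries $d(j)$. Let $u_j$ be the iterate just before coordinate $j$ is updated in this epoch. Define

$$v_j=r(u_j)-d(j)A_j-r(y_k),\qquad g_j=\langle A_j,v_j\rangle.$$

By (5), $g+A^\top r(y_k)\in\partial h(y_k)$.

The update of $j$ subtracts $\theta\,d(j)A_{lj}$ from residual entry $l$, for some $\theta\in[0,1]$ depending on $l$. Hence this update and the term $-d(j)A_j$ together contribute at most $|d(j)A_{lj}|$ in absolute value to entry $l$ of $v_j$. Each later update $j'$ in the epoch contributes at most $|d(j')A_{lj'}|$. Therefore $|v_j|\le|A||d|$ entrywise, and for every $w$,

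$$|\langle g,w\rangle|\le\big\langle|A||w|,\,|A||d|\big\rangle\le\nu(w)\,\nu(d).$$

Adding the subgradient inequality for $h$ to (6) yields

$$\tfrac12\|r(z)-r(y_k)\|^2\le f(z)-f(y_k)+\nu(d_k)\,\nu(z-y_k). \tag{10}$$

Choose $y_*$ to be the end of the epoch minimizing $\nu(d_k)$, and apply (10) to both endpoints. By (7), (8) and the triangle inequality for $\nu$,

$$\tfrac14\|r(y_{k_1})-r(y_{k_0})\|^2\le f(y_{k_0})-f(y_{k_1})+\Big(\min_k\nu(d_k)\Big)\sum_k\nu(d_k)\le\tfrac14\sum_k\mathrm{inc}_k.$$

The same argument applies to the norm $\nu_1\ge\nu$. ∎

We prove the theorem by induction over the operations of Algorithm 1. Suppose all earlier iterates and increments are correct, and that $B_j<\sigma_j$. Then $\sigma_j>0$, so $j$ has been evaluated. Let $r'$ be the residual used at its last evaluation. The weight $x_j$ has not changed since that update.

In both orders $\rho\ge\|r(x)-r(y)\|$. For sweeps this follows from $\|r(x)-r(y)\|\le\|A(x-y)\|\le\nu(x-y)$. Passing through the checkpoints in force at the two times and applying Lemma A.1 gives

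$$|\langle A_j,r(x)-r'\rangle|\le\|r(x)-r'\|\le B_j. \tag{11}$$

The number $\langle A_j,r'\rangle$ is at distance $\sigma_j>B_j$ from the complement of $\partial h_j(x_j)$. Thus $\langle A_j,r(x)\rangle\in\partial h_j(x_j)$, so the update is zero and $G_j(x)=0$. It is therefore correct both to skip $j$ and to omit it when computing $G(x)$. ∎

## B. Proof of Theorem 2.2

The test uses a constant number of scalars. An update changes only $\mathrm{NNZ}(A_i)$ entries of $Ax$, so $r$ and $f$ can be maintained in proportional time.

In random order, we save each residual entry the first time it changes after a checkpoint, and we adjust $\rho^2$ entry by entry. In sweep order, we add $|\delta||A_i|$ to the stored vector $|A||x-y|$ and adjust its squared norm. Time stamps reset either structure in constant time. A sweep checkpoint needs only $f(y)$, $f(x)$ and $\rho$, so $y$ need not be stored. For (P) with $\nu_1$, the changes in $f$ and $\rho$ follow from $p$ and $\delta$ in constant time.

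A checkpoint in random order takes $O(m)$ time apart from dot products, and it occurs with probability $1/m$. Let $I_t$ indicate that $j$ is uncertified at the start of iteration $t$, before the checkpoint coin is tossed. Given the past, a checkpoint computes a dot product with $A_j$ with probability $I_t/m$. The update of $j$ is evaluated with probability at least $I_t(1-1/m)/m\ge I_t/(2m)$. Summing over $t$ proves the claim. ∎

The last comparison remains valid after multiplying $I_t$ by the indicator of $\gamma_j(x^{(t-1)})\ge\gamma$, which is also determined by the past.

## C. Proof of Theorem 2.3

Let $\bar c$ be the final clock value. Let $R_j$ be the sum of $\rho^2$ over all visits to $j$, with $\rho$ taken at the time of the test.

Consider an evaluation of $j$ other than the first. The test has failed, so $\sigma_j\le B_j$. The bound (11) holds whether or not the test succeeds, and distance to a set is 1-Lipschitz. Hence $\gamma_j(x)\le\sigma_j+B_j\le2B_j$.

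Across these evaluations, the terms $c-c_j$ telescope to at most $\bar c$. The terms $\rho_j^2$ sum to at most $R_j$, as do the terms $\rho^2$. By Minkowski's inequality, the sum over these evaluations satisfies

$$\sum\gamma_j(x)^2\le4\big(\sqrt{\bar c}+2\sqrt{R_j}\big)^2\le12(\bar c+2R_j). \tag{12}$$

*Random order.* By (5), iteration $t$ decreases $f$ by at least $G(x^{(t-1)})/m$ in conditional expectation. Checkpoints occur with probability $1/m$, so

$$\mathbb E\sum_{k\ge1}G(y_k)=\frac1m\sum_t\mathbb E\,G(x^{(t-1)})\le\Delta. \tag{13}$$

Let $v_t=x-y$ at the start of iteration $t$, before the coin is tossed. Then

$$S:=\mathbb E\sum_k\|d_k\|^2=\frac1m\sum_t\mathbb E\|v_t\|^2.$$

Let $D_t$ be the vector of the $m$ possible steps at $x^{(t-1)}$, so $\|D_t\|^2\le2G(x^{(t-1)})$. Iteration $t$ resets $v_t$ to zero with probability $1/m$ and then adds a uniformly chosen component of $D_t$. Consequently,

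$$\mathbb E\|v_{t+1}\|^2-\mathbb E\|v_t\|^2\le\frac1m\mathbb E\big[-\|v_t\|^2+2\|v_t\|\|D_t\|+\|D_t\|^2\big]\le\frac1m\mathbb E\big[-\tfrac12\|v_t\|^2+3\|D_t\|^2\big].$$

Sum over $t$, using $v_1=0$ and (13). This gives $0\le-S/2+6\Delta$, so $S\le12\Delta$. By (2),

$$\mathbb E\bar c\le4\Delta+8\Delta+24\Delta=36\Delta.$$

Next, let $\hat\rho_t$ be the value of $\rho$ before the coin of iteration $t$. A checkpoint can only decrease $\rho$. Selecting $j$ and declaring a checkpoint each have probability $1/m$, so Lemma A.1 gives

$$\mathbb ER_j\le\frac1m\sum_t\mathbb E\hat\rho_t^2=\mathbb E\sum_k\|r(y_k)-r(y_{k-1})\|^2\le\mathbb E\bar c\le36\Delta.$$

By (12), the expected number of evaluations of $j$ with margin at least $\gamma$ is at most $1+1296\Delta/\gamma^2$. By Appendix B, checkpoints add at most twice as many dot products with such a margin. This proves the first bound.

*Sweep order.* Let $d=x-y$ at any time in an epoch. Cauchy–Schwarz in each row gives

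$$\nu(d)^2\le s\sum_{l,j}A_{lj}^2\,d(j)^2=s\|d\|^2.$$

The same bound holds for $\nu_1$ with the modified $s$. Each coordinate moves at most once per epoch, so (5) gives $\|d\|^2\le2(f(y)-f(x))$. Hence $\bar c\le4(2s+1)\Delta$. Since $j$ is visited once per epoch, also $R_j\le2s\Delta$. The middle expression in (12) is then at most $64(2s+1)\Delta$, which proves the second bound. ∎

## D. Proof of Theorem 3.1

We first build a base problem, reserving one index for the probe and holding its weight at zero. We analyze the base problem with $\lambda=0$ and then take $\lambda>0$ small. For fixed $T$ there are finitely many index sequences, and the iterates are continuous in $\lambda$. Strict inequalities between the quantities involved therefore persist.

We use one geometric fact. If a subspace $V$ is within distance $1/2$ of each of $N$ orthonormal vectors $u_k$, then

$$\dim V\ge\sum_k\|\Pi_Vu_k\|^2\ge\tfrac34N, \tag{14}$$

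where $\Pi_V$ is the orthogonal projection onto $V$.

### D.1. From dimension to dot products

**Lemma D.1.** *Let $\mathcal R$ be the set of base residuals at visits to the probe. Suppose that, with probability at least $1/2$ over the indices, every subspace within distance $2\gamma$ of all points of $\mathcal R$ has dimension at least $N$. Then every exact implementation makes at least $N/4$ expected queries for some probe whose margin is always $\gamma$.*

*Proof.* We may take $N$ to be an integer. Append $n_1$ rows on which $b$ and the base columns vanish. Let the probe be $(\lambda/\gamma)a$, where $a$ is a uniformly random unit vector supported on the new rows. It is orthogonal to every residual, so its margin is always $\gamma$.

Fix the indices and the implementation's coins. Let $V$ be the span of its first $N$ queries, or of all its queries if there are fewer. Let $W$ be the projection of $V$ onto the new rows. Then $\eta:=\|\Pi_Va\|\le\|\Pi_Wa\|$.

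Orthonormalize the projected queries in order. Given the earlier answers, the unobserved part of $a$ is uniform on a sphere of radius at most 1 in dimension at least $n_1-N$. Thus $\mathbb E\eta^2\le N/(n_1-N)$. For large $n_1$, with probability at least $3/4$,

$$2\gamma\sqrt{1-\eta^2}-\eta\|b\|>\gamma. \tag{15}$$

With probability at least $1/4$, both (15) and the event in the hypothesis hold. Suppose the implementation then stops after fewer than $N$ queries. Some $r\in\mathcal R$ has distance greater than $2\gamma$ from $V$. Let $u$ be the unit vector along $r-\Pi_Vr$, and set

$$a'=\Pi_Va+\sqrt{1-\eta^2}\,u.$$

This unit vector gives the same answers as $a$, so the implementation produces the same output for it.

Descent implies $\|r\|\le\|b\|$, so (15) gives $\langle(\lambda/\gamma)a',r\rangle>\lambda$. With probe $(\lambda/\gamma)a'$, CD therefore changes the probe's weight at or before that visit. With probe $(\lambda/\gamma)a$, it never does. This contradicts exactness. Averaging over $a$ completes the proof. ∎

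### D.2. Separated time scales

This construction works in both random and round-robin order. Take $Q$ blocks on disjoint pairs of rows. Block $q$ has label $(0,10\gamma)$ and the two columns $(\pm\cos\alpha_q,\sin\alpha_q)$, where $0<\alpha_q<\pi/4$. Thus $\Delta\le50Q\gamma^2$, and each row has two nonzeros.

Both columns initially have positive correlation with the residual, and their inner product is negative. A positive step on one column zeroes its correlation and raises that of the other. No step is clipped, so CD alternates orthogonal projections onto two lines. After the first step, each change of column multiplies the norm of the block's residual by $\cos2\alpha_q$.

The block's residual therefore tends to zero almost surely, with nonincreasing norm. Over any fixed horizon, however, its movement tends to zero as $\alpha_q\to0$.

Fix $L\ge1$ and let $\epsilon=\gamma/(4\sqrt Q)$. Choose $T_0$ so that, except with probability $1/(2Q+2)$, the probe is visited $L$ times by iteration $T_0$. Then for $q=1,\dots,Q$:

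1. Choose $\alpha_q$ so small that block $q$'s residual moves by at most $\epsilon$ through iteration $T_{q-1}$, for every index sequence.
2. Choose $T_q$ so large that, except with probability $1/(2Q+2)$, this residual's norm falls below $\epsilon$ and the probe is then visited $L$ more times by iteration $T_q$.

Set $T=T_Q$. Let $u_q$ be the unit vector of the second row of block $q$, and let $P_q=10\gamma\sum_{q'>q}u_{q'}$. With probability at least $1/2$, for each $q=0,\dots,Q$, the probe has $L$ visits with residual within $\gamma/4$ of $P_q$. In round-robin order this holds surely. For small $\lambda>0$, these residuals are within $\gamma/2$ of $P_q$.

A subspace within $2\gamma$ of these residuals is within $5\gamma$ of each $P_{q-1}-P_q=10\gamma u_q$. By (14), its dimension is at least $3Q/4$. Lemma D.1 now proves the first claim of the theorem, and also the second claim when $s_0<400$.

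### D.3. Slow rotations

Now let $s_0\ge400$ and use round-robin order with the probe last. Set

$$d=\lfloor s_0/200\rfloor\ge2,\qquad J=100d,\qquad \psi=2\pi/J,\qquad \mu=\tan(\psi/2).$$

Then $2\pi d\mu<1/5$.

*One block.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, keeping the real inner product. Let $v_l=e^{\mathrm il\psi}$ and $a_l=(1,\epsilon v_l)$, where $0<\epsilon\le1$. The block has columns $a_1,-a_1,\dots,a_J,-a_J$ in this order. Its label is $(-\epsilon\beta,\beta)$ with $\beta=8\gamma/\sqrt d$, which is orthogonal to $a_0=a_J$. Each row has at most $2J\le s_0$ nonzeros.

The updates on $a_l$ and $-a_l$ together project the residual onto $a_l^\perp$: if the first is clipped, the second completes the projection. A residual orthogonal to $a_{l-1}$ has the form $(-\epsilon\langle v_{l-1},z\rangle,z)$, and this projection acts by

$$z\leftarrow z-\zeta\,v_l\langle v_l-v_{l-1},z\rangle,\qquad \zeta=\epsilon^2/(1+\epsilon^2).$$

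As real linear maps, $\sum_lv_lv_l^\top$ and $\sum_lv_lv_{l-1}^\top$ are multiplication by $J/2$ and by $(J/2)e^{\mathrm i\psi}$. Also $e^{\mathrm i\psi}-1=(\mathrm i-\mu)\sin\psi$. Define the block's *speed* as $\omega=\frac12\zeta J\sin\psi$. For fixed $J$, one epoch acts on $z$ by the linear map

$$1+\omega(\mathrm i-\mu)+O(\omega^2).$$

If $\omega\to0$ and $k\omega\to\theta<\infty$, the residual after $k$ epochs therefore tends to $(0,\beta e^{(\mathrm i-\mu)\theta})$. If $k\omega\to\infty$, it tends to zero, since its norm is nonincreasing.

*Combining blocks.* Take blocks $(q,j)$ on disjoint rows, for $1\le q\le Q$ and $1\le j\le d$. Choose their values of $\epsilon$ so that block $(q,j)$ has speed $2\pi j/(dM^q)$, where $M$ is a large integer. Then $\Delta\le\frac12\|b\|^2\le Qd\beta^2=64Q\gamma^2$.

For $0\le u<d$, let $F_{q,u}$ equal $(0,d^{-1/2}e^{2\pi\mathrm iju/d})$ in block $(q,j)$ for each $j$, and zero elsewhere. These vectors are orthonormal.

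Fix $q$ and $1\le u<d$, and consider the probe's visit at the end of epoch $uM^q$. As $M\to\infty$, the limit $\theta$ for block $(q',j)$ is $\infty$ if $q'<q$, is $2\pi ju/d$ if $q'=q$, and is $0$ if $q'>q$. In the middle case, $1-e^{-\mu\theta}\le2\pi d\mu<1/5$. So for large $M$, horizon $T=mdM^Q$, and small $\lambda>0$, the residual $r$ at each such visit satisfies

$$\Big\|\frac{r}{8\gamma}-F_{q,u}-\sum_{q'>q}F_{q',0}\Big\|<\frac14.$$

Let $V$ be within $2\gamma$ of all these residuals, and let $V'=V+\operatorname{span}\{F_{q,0}:1\le q\le Q\}$. Then $V'$ contains every $F_{q,0}$ and is within $1/2$ of every other $F_{q,u}$. Summing squared projections as in (14),

$$\dim V+Q\ge\dim V'\ge Q+\tfrac34Q(d-1).$$

Thus $\dim V\ge\frac34Q(d-1)=\Omega(s_0Q)$, and Lemma D.1 completes the proof. ∎

## E. Proof of Theorem 3.2

Use the construction of Appendix D.2 in round-robin order, with $L=Q^2$ and with $Q+1$ probes placed last. Then $m=3Q+1$. Each probe is a multiple of the all-ones vector on $n_1\ge T$ appended rows, so $\mathrm{NNZ}(A)=\Theta(Qn_1)$. Scale the first probe to have margin $\gamma$, and the other $Q$ probes to have margin $10\gamma\sqrt Q$.

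Here $s\le2$ and $\Delta\le50Q\gamma^2$. By Theorem 2.3, ClockCD computes $O(Q)$ dot products with the first probe and at most 161 with each of the others. Every other iteration takes constant time. Its total time is $O(T+Qn_1)=O(\mathrm{NNZ}(A))$.

StingyCD computes a dot product with every column for each reference vector. If it uses more than $Q$ references, it therefore computes at least $Q^2$ dot products with probes.

Suppose instead that it uses at most $Q$ references. Every reference is orthogonal to the probes, so StingyCD skips the first probe only when the residual is within $\gamma$ of the current reference. Appendix D.2 gives $Q+1$ groups of $L$ visits to this probe, and residuals in different groups are at least $9\gamma$ apart. A reference can serve at most one group. Some group therefore has no skipped visit, which again costs $L=Q^2$ dot products.

In both cases, StingyCD takes $\Omega(Q^2n_1)=\Omega(m\,\mathrm{NNZ}(A))$ time. ∎
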